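# Minimax pseudoinversion of a Gaussian kernel converges on $H^s$ exactly for $s\ge 3/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax estimate of Zhuk and Nakonechnii for a Neumann problem inverts a compact observation operator $K$, using the elliptic operator $N$ as a preconditioner. We determine the Sobolev spaces on which it converges when $N=-\beta\Delta+\mu$ on a cube of any dimension $d$ and $K$ has a Gaussian kernel. Let $\varepsilon$ be the noise level and $n=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The error on the unit ball of $H^s$, $0\le s\le1$, has exact order $n^{3/2-2s}$, and every state in $H^s$ is recovered if and only if $s\ge3/4$. The minimax error for the whole state is asymptotic to $d/(\beta n^2)$ and is attained without preconditioning. In one dimension a second threshold, $s=3/2$, separates optimal from suboptimal rates.

## 1. Introduction

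In this paper we ask how smooth a state must be for minimax pseudoinversion to recover it. Zhuk and Nakonechnii [10] estimate the solution $\varphi$ of a Neumann problem $N\varphi=f_1$, $\|f_1\|\le1$, from repeated noisy observations of $K\varphi$. Their estimate is
$$
\hat\varphi=(\varepsilon^2N^2+K^\star K)^{-1}K^\star\bar y,
$$
where $\bar y$ is the averaged observation and $\varepsilon\to0$ as observations accumulate. They interpret it as a pseudoinversion of $K$ which $N$ may accelerate, and analyse the limit for $N=I$. Their numerical example is a Gaussian kernel on a square. For $N=I$ and exact data, every $\varphi\in L^2$ is recovered. How much of this survives when $N$ is elliptic, and what is gained in return?

The estimate is a Tikhonov regularisation, and its penalty is called oversmoothing when $\varphi\notin D(N)$. Natterer [6] showed that oversmoothing does not spoil optimal rates if $\|Ku\|\asymp\|N^{-b}u\|$ for some $b>0$. This theory has been extended to nonlinear equations [3] and to Banach spaces [5]. For truncated Fourier and Laplace transforms, stability estimates that are sharp up to constants were obtained in [4].

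In contrast, a Gaussian kernel on a cube satisfies no such two-sided estimate and does not commute with $N$. Our contributions are:

- the exact order $n^{3/2-2s}$ of the error on $H^s$, $0\le s\le1$, in every dimension, with convergence at the endpoint $s=3/4$ and explicit Hölder continuous counterexamples below it (Theorem 4.5);
- the exact asymptotic constant of the minimax error, and an estimate which attains it without using $N$ (Theorem 4.6);
- for $d=1$, the exact order for all remaining $s\le2$, $s\ne3/2$ (Proposition 4.7).

We are not aware of these results in the literature, but several tools are classical. The commuting differential operator goes back to Slepian and Pollak [7], see also [1], and the identities behind Lemma 2.1(c),(d) are analogues of those in [9]. The exponent $3/2-2s$ also occurs in the bounds of Canuto and Quarteroni [2] for truncated Legendre series. The main new step is a third-order multiplier estimate of Rellich type, which works on a cube although $N^2+\varepsilon^{-2}K^\star K$ does not separate.

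Section 2 describes the two operators, and Section 3 formulates the problem. The results are proved in Section 4 and applied to the example of [10] in Section 5. Section 6 concludes.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_s$ for the norm of $H^s$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $\varepsilon$, which is assumed small. We put $a(x)=1-x^2$. The Legendre polynomials are $P_k$, with $L_k=(k+\frac12)^{1/2}P_k$ and $\lambda_k=k(k+1)$. The polynomials of total degree at most $m$ form the space $\mathcal P_m$, and $\Pi_m$ is the orthogonal projection onto it.

## 2. Neumann problem and Gaussian kernel

Fix $\beta,\mu,\kappa>0$ and let $\Omega=(-1,1)^d$. Let $N=-\beta\Delta+\mu$ with homogeneous Neumann conditions. It is diagonalised by products of cosines. Hence $\|N^{k/2}u\|\asymp\|u\|_k$ on $D(N^{k/2})$ for integers $k\geq 0$, and
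$$
|(N^2u,\phi)|\lesssim\|u\|_3\|\phi\|_1,\qquad u\in D(N^2),\ \phi\in H^1. \tag{2.1}
$$
Recall also that $D(N^{s/2})=H^s$ for $0\le s<3/2$. Define
$$
Ku(z)=\int_\Omega e^{-\kappa|z-x|^2/2}u(x)\,dx,\qquad \mathcal Eu(z)=\int_\Omega e^{\kappa z\cdot x}u(x)\,dx .
$$
Then $K=\rho\,\mathcal E\rho$ with $\rho(x)=e^{-\kappa|x|^2/2}$.

Let first $d=1$. We use Markov's inequalities
$$
\|P\|_s\lesssim m^{2s}\|P\|,\qquad |P^{(k)}(\pm1)|\lesssim m^{2k+1}\|P\|,\qquad P\in\mathcal P_m. \tag{2.2}
$$
We also use that $(L_j,L_k')=\sqrt{(2j+1)(2k+1)}$ if $k-j$ is positive and odd, and $(L_j,L_k')=0$ otherwise.

Let $\mathcal Lu=-(au')'$ be the Legendre operator, so that $\mathcal LL_k=\lambda_kL_k$. Put
$$
\mathcal A=\mathcal L+V,\qquad V=\kappa^2a+2\kappa .
$$
Both operators are symmetric on $H^2$, without boundary conditions. The function
$$
\mathcal A_xe^{\kappa xz}=\big(\kappa^2a(x)a(z)+2\kappa xz+2\kappa\big)e^{\kappa xz}
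$$
is symmetric in $x$ and $z$, so $\mathcal A$ commutes with $\mathcal E$. Choose an orthonormal basis with
$$
\mathcal A\psi_j=\chi_j\psi_j,\qquad \mathcal E\psi_j=\sigma_j\psi_j,\qquad \chi_j=\lambda_j+O(1).
$$
Since $(\mathcal Eu,u)=\sum_k\kappa^k(u,x^k)^2/k!$, all $\sigma_j$ are positive. In particular the $\psi_j$ are entire.

**Lemma 2.1.** *For all $j,k\ge0$:*

(a) *$|(\psi_j,L_k)|\le C_A(1+j+k)^{-A}$ if $|j-k|\ge2A$, for every integer $A\ge0$;*

(b) *$|\psi_j(\pm1)|\lesssim(1+j)^{1/2}$ and $\|\psi_j'\|\lesssim(1+j)^{3/2}$;*

(c) *$\sigma_j/\sigma_{j+1}\asymp 1+j$;*

(d) *$|(\psi_j,x\psi_k')|\lesssim(1+j+k)\,\sigma_j/(\sigma_j+\sigma_k)$.*

*Proof.* We have $(\chi_j-\lambda_k)(\psi_j,L_k)=(\psi_j,VL_k)$, and $VL_k$ is a combination of $L_{k-2},L_k,L_{k+2}$ with bounded coefficients. Moreover $|\chi_j-\lambda_k|\ge(1+j+k)/2$ when $j\ne k$ and $j+k$ is large. Induction on $A$ gives (a). Then (b) follows from the same bounds for $L_k$.

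The same identity gives $(\psi_j,L_k)=O(1/j)$ for $k\ne j$. With (a) and a suitable sign of $\psi_j$, this yields
$$
\sum_k(1+k)^{1/2}|(\psi_j-L_j,L_k)|\lesssim j^{-1/2}.
$$
Consequently $(\psi_j,\psi_{j+1}')=2j+O(1)$ and $(\psi_j,x\psi_{j+1})\to\frac12$. Differentiating $\sigma_{j+1}\psi_{j+1}=\mathcal E\psi_{j+1}$ gives
$$
\sigma_{j+1}(\psi_j,\psi_{j+1}')=\kappa\sigma_j(\psi_j,x\psi_{j+1}),
$$
and (c) follows.

Put $D_{jk}=(\psi_j,x\psi_k')$. The quantity
$$
\sigma_kD_{jk}=\iint\kappa xz\,e^{\kappa xz}\psi_j(z)\psi_k(x)\,dx\,dz
$$
is symmetric in $j$ and $k$. Also $D_{jk}+D_{kj}=[x\psi_j\psi_k]_{-1}^1-\delta_{jk}$. Solving for $D_{jk}$ and using (b) proves (d). ∎

For general $d$ we use the products $\psi_\alpha=\prod_i\psi_{\alpha_i}(x_i)$ and $\sigma_\alpha=\prod_i\sigma_{\alpha_i}$, and write $u_\alpha=(u,\psi_\alpha)$. The operators $\mathcal A_i$ and $\mathcal L_i$ act in $x_i$. By (c), with $|\alpha|=\sum_i\alpha_i$,
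$$
\log(1/\sigma_\alpha)=|\alpha|\log|\alpha|+O(1+|\alpha|). \tag{2.3}
$$

## 3. Problem statement

As in [10, Section 5], the observations are
$$
y(t)=c(t)K\varphi+\eta(t),\qquad 0\le t\le T,
$$
where

- $c$ and $q>0$ are given scalar functions, and $\omega=\int_0^Tc^2q\,dt\in(0,\infty)$;
- $\eta$ is any zero-mean $L^2(\Omega)$-valued process with $\int_0^Tq\,E\|\eta\|^2dt\le\gamma_T^2$;
- $\varepsilon^2=\gamma_T^2/\omega$ tends to $0$ as $T\to\infty$.

The average $\bar y=\omega^{-1}\int_0^Tcqy\,dt$ equals $K\varphi+\bar\eta$, where $E\|\bar\eta\|^2\le\varepsilon^2$ by the Cauchy–Schwarz inequality. Put
$$
S=(N^2+\varepsilon^{-2}K^2)^{-1},\qquad R=R_\varepsilon=\varepsilon^{-2}SK^2,\qquad \hat\varphi=R\varphi+\varepsilon^{-2}SK\bar\eta .
$$
By [10], for every $v\in L^2$ the number $(v,\hat\varphi)$ is the affine minimax estimate of $(v,\varphi)$ over the set $\|N\varphi\|\le1$.

**Definition 3.1.** The error of an estimate $\Phi(y)$ at a state $\varphi\in L^2$, and the minimax error, are
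$$
\operatorname{err}(\Phi,\varphi)=\sup_\eta\big(E\|\Phi(y)-\varphi\|^2\big)^{1/2},\qquad 
\operatorname{err}^*=\inf_\Phi\sup_{\|N\varphi\|\le1}\operatorname{err}(\Phi,\varphi).
$$
The infimum is over all measurable estimates.

**Our aim** is to find the behaviour of $\operatorname{err}(\hat\varphi,\varphi)$ and $\operatorname{err}^*$ in terms of
$$
n=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
$$
Put $\tau_\alpha=\sigma_\alpha/\varepsilon$. Since $n\log n\sim\log(1/\varepsilon)$, formula (2.3) gives, for each fixed $\vartheta<1$ and small $\varepsilon$,
$$
\tau_\alpha\ge e^{n}\quad\text{if }|\alpha|\le\vartheta n,\qquad \tau_\alpha\le e^{-|\alpha|}\quad\text{if }|\alpha|>2n. \tag{3.1}
$$

## 4. Main results

We first bound $I-R$ from above and below, and then compute the minimax error. To a function $u\in L^2$ we always attach
$$
p=\varepsilon^{-2}K^2u,\quad f=\rho u,\quad g=p/\rho,\quad F=\varepsilon^{-1}\mathcal Ef,\quad G=\rho^2F .
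$$
Then $g=\varepsilon^{-1}\mathcal EG$, so that
$$
F_\alpha=\tau_\alpha f_\alpha,\qquad g_\alpha=\tau_\alpha G_\alpha,\qquad \|F\|\asymp\|G\|\asymp\varepsilon^{-1}\|Ku\|. \tag{4.1}
$$

### 4.1. Upper bounds

**Lemma 4.1.** (i) *If $u\in H^2$, then $\|u\|\lesssim n^{-2}(\|u\|_2+\|F\|)$.*

(ii) *If $p=v+N^2w$ with $v\in L^2$ and $w\in D(N^2)$, then $\|p\|\lesssim\|v\|+n^2\|w\|_3+\|F\|$.*

*Proof.* (i) For $|\alpha|\le n/2$ we have $|f_\alpha|\le e^{-n}|F_\alpha|$. For the other indices $\sum_i\chi_{\alpha_i}\gtrsim n^2$, while $\|\sum_i\mathcal A_if\|\lesssim\|u\|_2$.

(ii) Let $g^\flat=\sum_{|\alpha|\le2n}g_\alpha\psi_\alpha$. By (3.1), $\|g-g^\flat\|\le\|G\|$. Lemma 2.1(b) and the Cauchy–Schwarz inequality in each variable give $\|g^\flat\|_1\lesssim n^2\|g^\flat\|$. Hence, by (2.1),
$$
\|g^\flat\|^2=(p,g^\flat/\rho)\lesssim(\|v\|+n^2\|w\|_3)\|g^\flat\|. \qquad ∎
$$

If $u=Sv$, then $\|Nu\|^2+\varepsilon^{-2}\|Ku\|^2=(v,u)$. Part (i) therefore gives
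$$
\|Sv\|_2+\varepsilon^{-1}\|KSv\|\lesssim n^{-2}\|v\|. \tag{4.2}
$$
In particular the noise contributes little. Uniformly in $\varphi$,
$$
\|\varphi-R\varphi\|\le\operatorname{err}(\hat\varphi,\varphi)\le\|\varphi-R\varphi\|+O(n^{-2}). \tag{4.3}
$$

We next introduce two multipliers. Single out the variable $x=x_1$, write $\partial=\partial_1$, and let $\nabla'$ and $\Delta'$ act in the remaining variables $x'$. Define
$$
Bu=\rho^{-1}\mathcal A_1(\rho u),\qquad Mu=-\rho^{-1}\partial(x\rho Bu).
$$
Direct calculation gives
$$
\begin{aligned}
B&=-a\partial^2+2x(1+\kappa a)\partial+\kappa a(3+\kappa a),\\
M&=xa\,\partial^3+\big(-4x^2+(1-3\kappa x^2)a\big)\partial^2+\text{lower order terms}.
\end{aligned}
$$
Thus $Bu$ vanishes on the faces $x=\pm1$ whenever $u\in D(N^2)$. The constant $2\kappa$ in $V$ was chosen for this purpose.

**Lemma 4.2.** *Let $u\in D(N^2)$ and put*
$$
X_1=(\partial^3u)^2,\quad X_2=2|\partial^2\nabla'u|^2,\quad X_3=(\partial\Delta'u)^2,\quad X=X_1+X_2+X_3 .
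$$
*Then $\int X=\|\partial\Delta u\|^2$, and*
$$
\int aX\le\beta^{-2}(N^2u,Bu)+C\|u\|_2\|u\|_3, \tag{4.4}
$$
$$
\int X\le\beta^{-2}(N^2u,Mu)+C\int aX+C\|u\|_2\|u\|_3 . \tag{4.5}
$$

*Proof.* By density we may take $u$ to be a finite cosine sum. The first identity is then Parseval's.

Write $\equiv$ for equality up to $O(\|u\|_2\|u\|_3)$. Let $\mathcal D=\sum_{i\le3}b_i(x)\partial^i$ have polynomial coefficients with $b_3(\pm1)=0$. By (2.1) the terms with $i\le1$ are negligible in $(N^2u,\mathcal Du)$. So is the contribution of $N^2-\beta^2\Delta^2$. Integration by parts in $x'$ gives
$$
(\Delta^2u,\mathcal Du)=(\partial^4u,\mathcal Du)-2(\partial^2\nabla'u,\mathcal D\nabla'u)+(\Delta'u,\mathcal D\Delta'u).
$$
Now integrate by parts in $x$. No boundary terms arise, because $b_3$ and all odd $x$-derivatives of $u$ vanish at $x=\pm1$. The term $b_2\partial^2$ contributes $-\int b_2X$. The term $b_3\partial^3$ contributes $-\frac12\int b_3'X_1$, $\frac12\int b_3'X_2$ and $\frac32\int b_3'X_3$ to the three products, respectively. Thus
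$$
\beta^{-2}(N^2u,\mathcal Du)\equiv\int\big(-b_2-\tfrac12b_3'\big)X_1+\big(-b_2+\tfrac12b_3'\big)X_2+\big(-b_2+\tfrac32b_3'\big)X_3 .
$$
For $\mathcal D=B$ this gives (4.4). For $\mathcal D=M$ we have $b_2(\pm1)=-4$ and $b_3'(\pm1)=-2$, so the three coefficients equal $5$, $3$ and $1$ at $x=\pm1$. Being polynomials, they are at least $1-Ca$ on $[-1,1]$. This gives (4.5). ∎

**Proposition 4.3.** *For all $v\in L^2$,*
$$
\|Sv\|_3\lesssim n^{-1/2}\|v\|,\qquad \|N^2Sv\|\lesssim n^{3/2}\|v\|.
$$

*Proof.* Let $\|v\|=1$, $u=Sv$ and $\Lambda=\|u\|_3$. Then $N^2u=v-p$. By (4.2) and Lemma 4.1(ii),
$$
\|u\|_2+\|F\|+\|G\|\lesssim n^{-2},\qquad \|g\|\lesssim1+n^2\Lambda. \tag{4.6}
$$

*The multiplier $B$.* By (4.1),
$$
(p,Bu)=\sum_\alpha\chi_{\alpha_1}g_\alpha f_\alpha=\sum_\alpha\chi_{\alpha_1}G_\alpha F_\alpha .
$$
The indices $|\alpha|\le2n$ contribute $O(n^2\|G\|\|F\|)$. By (3.1) the others contribute $O(\|G\|\|f\|)$. Also $|(v,Bu)|\lesssim n^{-2}$. So (4.4) gives
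$$
\int aX\lesssim n^{-2}(1+\Lambda),\qquad \|Mu\|\lesssim\|a\partial^3u\|+\|u\|_2\lesssim n^{-1}(1+\Lambda). \tag{4.7}
$$

*The multiplier $M$.* We claim that
$$
|(p,Mu)|\lesssim n^{-1}(1+\Lambda). \tag{4.8}
$$
Since $\mathcal A_1f=\rho Bu$ vanishes at $x=\pm1$,
$$
(p,Mu)=(x\partial g,\mathcal A_1f)=\sum_{\alpha'}\sum_{j,k}\chi_j(\psi_j,x\psi_k')\,f_{(j,\alpha')}\,g_{(k,\alpha')} .
$$
Fix $\alpha'$ and omit it from the notation. By Lemma 2.1(d), each term is $O((1+j+k)^3T_{jk})$, where $T_{jk}=\tau_j|f_jg_k|/(\tau_j+\tau_k)$. By (4.1), $T_{jk}$ is at most each of the three numbers
$$
\min(\tau_j,\tau_k)|f_jG_k|,\qquad \frac{|F_jg_k|}{\max(\tau_j,\tau_k)},\qquad |F_jG_k| .
$$
We divide the pairs $(j,k)$ into four classes. In each class we bound the coefficient matrix by its Hilbert–Schmidt norm, uniformly in $\alpha'$, and then sum over $\alpha'$ by the Cauchy–Schwarz inequality.

1. If $\max(j,k)>2n$, then $\min(\tau_j,\tau_k)\le e^{-\max(j,k)}$. These pairs contribute $O(\|f\|\|G\|)$.
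2. The pairs with $j,k\le2n$ and $\min(\tau_j,\tau_k)<n^{-5}$ contribute $O(n^{-1}\|f\|\|G\|)$.
3. The pairs with $j,k\le2n$ and $\max(\tau_j,\tau_k)>n^5$ contribute $O(n^{-1}\|F\|\|g\|)=O(n^{-1}(1+\Lambda))$.
4. The remaining pairs lie in $\mathcal I\times\mathcal I$, where $\mathcal I=\{j\le2n:n^{-5}\le\tau_j\le n^5\}$. By Lemma 2.1(c), $\tau_j/\tau_{j+1}\ge n^{1/3}$ for $j\ge\sqrt n$, and $\tau_j\gtrsim\tau_k$ for $j\le k$. So either $\mathcal I\subset[0,2\sqrt n]$, or $\mathcal I\subset[\sqrt n,2n]$ and it has at most $31$ elements. In both cases the matrix $(1+j+k)^3$ on $\mathcal I\times\mathcal I$ has Hilbert–Schmidt norm $O(n^3)$. These pairs contribute $O(n^3\|F\|\|G\|)=O(n^{-1})$.

This proves (4.8).

Inserting (4.7) and (4.8) into (4.5) gives $\|\partial_1\Delta u\|^2\lesssim n^{-1}(1+\Lambda)$. The same holds in every coordinate direction. Hence $\Lambda^2\lesssim n^{-1}(1+\Lambda)$, which means $\Lambda\lesssim n^{-1/2}$. The second assertion follows from (4.6) and $N^2u=v-\rho g$. ∎

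### 4.2. Lower bounds and the threshold $3/4$

The data essentially fix the coefficients of $\rho R\varphi$ up to a sharp cutoff. The few coefficients at the cutoff must then enforce two boundary conditions, and we show that this can make them large.

Let $\nu$ be the largest $j$ with $\sigma_j\ge\varepsilon$, so that $\nu\asymp n$, and let $m=\nu+40$. Define
$$
Q=\sum_{j=0}^m t_j\,(j+\tfrac12)P_j,\qquad t_j=\frac{\lambda_j}{\lambda_m}\Big(1-\frac{(\lambda_j-2)(\lambda_j-6)}{(\lambda_m-2)(\lambda_m-6)}\Big).
$$
Since $P_j'(1)=\lambda_j/2$ and $P_j'''(1)=\lambda_j(\lambda_j-2)(\lambda_j-6)/48$,
$$
(U,Q)=\frac{U'(1)}{P_m'(1)}-\frac{U'''(1)}{P_m'''(1)},\qquad U\in\mathcal P_m. \tag{4.9}
$$
The number $t_j$ is a polynomial in $j/m$ of degree six with bounded coefficients. We have $0\le t_j\lesssim(m-j)/m$, and $t_j\gtrsim1$ for $m/3\le j\le2m/3$. In particular $\|Q\|\asymp n$.

With $t_{m+1}=0$, the three-term recurrence gives
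$$
(1-x)Q=\tfrac12\sum_{j=0}^m\big[j(t_j-t_{j-1})-(j+1)(t_{j+1}-t_j)\big]P_j .
$$
The bracket is $O(1/m)$ for $j<m$ and $O(1)$ for $j=m$. Hence
$$
\|(1-x)Q\|\lesssim n^{-1/2}. \tag{4.10}
$$
Let $\langle\cdot\rangle$ denote the average over $x'$, which is the identity if $d=1$. Put $\rho_1(x)=e^{-\kappa x^2/2}$.

**Proposition 4.4.** *For every $\varphi\in L^2(\Omega)$,*
$$
n^{1/2}\,|(\langle\varphi\rangle,Q)|\lesssim\|\varphi\|+\|R\varphi\| .
$$

*Proof.* Normalise $\|\varphi\|+\|R\varphi\|=1$. Put $w=R\varphi$ and $u=\varphi-w$, so that $N^2w=p$. We show that $(\langle u\rangle,Q)$ and $(\langle w\rangle,Q)$ are both $O(n^{-1/2})$. By (4.10), we may first multiply either average by a fixed smooth positive function.

*Step 1: crude bounds.* We have $\varepsilon^{-2}\|Ku\|^2+\|Nw\|^2=(p,\varphi)\le\|p\|$. Lemma 4.1(ii) and the inequality $\|w\|_3^2\lesssim\|Nw\|\|p\|$ give $\|p\|\lesssim n^4\|Nw\|+\|F\|$. Therefore
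$$
\|p\|\lesssim n^8,\qquad \|F\|\lesssim n^4 .
$$
Lemma 2.1(c) and the inequality $\nu!/j!\ge(\nu/e)^{\nu-j}$ give
$$
\sigma_j/\varepsilon\ge(n/C)^{\nu-j}\quad(j\le\nu),\qquad \sigma_j/\varepsilon\le(C/n)^{j-\nu-1}\quad(j>\nu). \tag{4.11}
$$

*Step 2: the function $u$.* The $j$th coefficient of $\rho_1\langle u\rangle$ is $\sum_{\alpha'}f_{(j,\alpha')}\zeta_{\alpha'}$, where $\zeta=2^{1-d}e^{\kappa|x'|^2/2}$. Since $\zeta$ is smooth, $\sum|\alpha'|^8\zeta_{\alpha'}^2<\infty$.

Let $\nu-j\ge20$. If $|\alpha'|\le(\nu-j)/2$, then $\sigma_{\alpha'}\gtrsim(Cn)^{-|\alpha'|}$, and (4.11) gives $\tau_{(j,\alpha')}\ge n^8$. These indices contribute $O(n^{-8}\|F\|)=O(n^{-4})$. The others contribute $O((\nu-j)^{-4})$. Thus, for all $j$,
$$
|(\rho_1\langle u\rangle,\psi_j)|\lesssim(1+(\nu-j)_+)^{-4}.
$$
By Lemma 2.1(a), $|(\psi_j,L_k)|\lesssim(1+|j-k|)^{-6}$, so the Legendre coefficients obey the same bound. It follows that
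$$
|(\rho_1\langle u\rangle,Q)|\lesssim n^{-1/2}\sum_{k\le m}(m-k)(1+(\nu-k)_+)^{-4}\lesssim n^{-1/2}.
$$

*Step 3: the function $h=\langle p\rangle/\rho_1$ is almost a polynomial.* By (4.1) and Step 1,
$$
|h_j|\lesssim\min(n^8,\ n^4\sigma_j/\varepsilon).
$$
So (4.11) gives $\sum_{j>\nu+10}|h_j|\lesssim1$. For $j\le\nu+10$, Lemma 2.1(a) with $A=11$ gives $\|(I-\Pi_{m-4})\psi_j\|\lesssim n^{-10}$. Hence $r=(I-\Pi_{m-4})h$ satisfies $\|r\|\lesssim1$.

*Step 4: the function $w$.* The average $Y=\langle w\rangle$ satisfies
$$
(-\beta\partial^2+\mu)^2Y=\rho_1h,\qquad Y'(1)=Y'''(1)=0 .
$$
For $W=Y/\rho_1$ the equation reads
$$
W^{(4)}+\sum_{i=1}^4(b_iW)^{(4-i)}=\beta^{-2}h
$$
with fixed polynomials $b_i$. Let $J\phi(x)=\int_1^x\phi$, and put
$$
U=W+\sum_{i=1}^4J^i(b_iW)-\beta^{-2}J^4r .
$$
Then $U^{(4)}=\beta^{-2}\Pi_{m-4}h$, so $U\in\mathcal P_m$. Moreover $U=W+J\phi$ with $\|\phi\|\lesssim1$, so $\|U\|\lesssim1$.

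The derivatives of orders $0$ to $3$ of $U$ and $Y$ at $x=1$ are related by a fixed invertible triangular matrix. The boundary conditions on $Y$ and (2.2) therefore give
$$
|U'(1)|\lesssim|U(1)|\lesssim n,\qquad |U'''(1)|\lesssim\sum_{k\le2}|U^{(k)}(1)|\lesssim n^5 .
$$
By (4.9), $(U,Q)=O(1/n)$. Hardy's inequality and (4.10) give
$$
|(J\phi,Q)|\le2\|\phi\|\,\|(1-x)Q\|\lesssim n^{-1/2}.
$$
Hence $(W,Q)=O(n^{-1/2})$. ∎

**Theorem 4.5.** *Let $d\ge1$.*

(i) *For $0\le s\le1$,*
$$
\sup_{\|\varphi\|_s\le1}\operatorname{err}(\hat\varphi,\varphi)\asymp\|I-R\|_{H^s\to L^2}\asymp n^{3/2-2s}.
$$
*Both quantities are $\gtrsim n^{3/2-2s}$ for every $s\ge0$.*

(ii) *$\operatorname{err}(\hat\varphi,\varphi)\to0$ for every $\varphi\in H^{3/4}(\Omega)$.*

(iii) *If $\varphi_\theta=(1-x_1)^\theta$ with $0<\theta<1/4$, then*
$$
\|R\varphi_\theta\|\asymp n^{1/2-2\theta}\to\infty,\qquad \inf_{\varepsilon>0}\|R_\varepsilon\varphi_\theta-\varphi_\theta\|>0 .
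$$

*In particular, the estimate recovers every state in $H^s(\Omega)$ if and only if $s\ge3/4$.*

*Proof.* (i) We have $((I-R)\varphi,v)=(\varphi,N^2Sv)$. Proposition 4.3 and (2.1) give the upper bound on $I-R$ for $s=0$ and $s=1$. Interpolation gives it for the values between.

For the lower bound take $\varphi=Q(x_1)$. Since $\|Q\|\asymp n$, Proposition 4.4 gives $\|R\varphi-\varphi\|\gtrsim n^{5/2}$. On the other hand, $\|\varphi\|_s\lesssim n^{1+2s}$ by (2.2). Now apply (4.3).

(ii) By (i), the operators $I-R:H^{3/4}\to L^2$ are uniformly bounded. They tend to zero on the dense subspace $H^1$, hence on all of $H^{3/4}$. Apply (4.3) again.

(iii) Rodrigues' formula gives
$$
((1-x)^\theta,P_j)=2^{\theta+1}\frac{\Gamma(\theta+1)\Gamma(j-\theta)}{\Gamma(-\theta)\Gamma(j+\theta+2)} .
$$
For $j\ge1$ these numbers are negative and of order $j^{-2\theta-2}$. Since $t_0=0$ and $t_j\ge0$, the indices $m/3\le j\le2m/3$ show that $|(\langle\varphi_\theta\rangle,Q)|\gtrsim n^{-2\theta}$. Proposition 4.4 gives the lower bound on $\|R\varphi_\theta\|$.

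For the upper bound put $\varphi^1=\max(\varphi_\theta,n^{-2\theta})$. Then $\|\varphi_\theta-\varphi^1\|\lesssim n^{-1-2\theta}$ and $\|\varphi^1\|_1\lesssim n^{1-2\theta}$. Apply (i) with $s=0$ and $s=1$ to the two parts.

For any $\varepsilon_0>0$ and all $\varepsilon\ge\varepsilon_0$ we have $\|NR_\varepsilon\varphi_\theta\|\le\|K\varphi_\theta\|/\varepsilon_0$. This ball of $D(N)$ is closed in $L^2$ and does not contain $\varphi_\theta$, so the infimum is positive.

Finally, $\varphi_\theta\in H^s$ for $s<\theta+\frac12$. Thus (iii) supplies a counterexample for every $s<3/4$. ∎

### 4.3. The minimax error

We compare $\hat\varphi$ with an estimate that does not use $N$:
$$
\tilde\varphi=(n^6\varepsilon^2I+K^2)^{-1}K\bar y .
$$

**Theorem 4.6.** *As $\varepsilon\to0$,*
$$
\operatorname{err}^*\sim\sup_{\|N\varphi\|\le1}\operatorname{err}(\tilde\varphi,\varphi)\sim\frac{d}{\beta n^2}.
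$$
*For $0\le s\le2$, the worst-case error of $\tilde\varphi$ on the unit ball of $D(N^{s/2})$ is $O(n^{-s})$, and no estimate has a smaller order. Moreover, $\operatorname{err}(\tilde\varphi,\varphi)\to0$ for every $\varphi\in L^2$.*

*Proof. Upper bounds.* The noise term of $\tilde\varphi$ has root mean square at most $n^{-3}/2$. Its bias is $-Z\varphi$, where
$$
Z=n^6\varepsilon^2(n^6\varepsilon^2I+K^2)^{-1},\qquad \|Z\|\le1,\qquad \|ZK\|\le n^3\varepsilon/2 .
$$

Fix $0<\vartheta<\vartheta'<1$ and let $P\in\mathcal P_{\vartheta n}$ with $\|P\|=1$. Let $\tilde P$ be the product of $P$ and the Taylor polynomial of $1/\rho$ of degree $\lfloor\sqrt n\rfloor$. Then $\|P-\rho\tilde P\|\lesssim n^{-3}$.

If $|\alpha|>\vartheta'n$ and $|\gamma|\le\deg\tilde P$, then $\alpha_i-\gamma_i\gtrsim|\alpha|$ for some $i$. By Lemma 2.1(a), the coefficients $\tilde P_\alpha$ with $|\alpha|>\vartheta'n$ therefore have $\ell^2$ norm $O(n^{-3})$. The remaining part of $\rho\tilde P$ equals $Kh$, where
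$$
h=\rho^{-1}\sum_{|\alpha|\le\vartheta'n}\sigma_\alpha^{-1}\tilde P_\alpha\psi_\alpha,\qquad \varepsilon\|h\|\lesssim e^{-n}.
$$
Thus $\|ZP\|\lesssim n^{-3}$. Consequently
$$
\|Z\varphi\|\le\|(I-\Pi_{\vartheta n})\varphi\|+O(n^{-3})\|\varphi\| .
$$
This proves convergence on $L^2$.

Since $\sum_i\lambda_{\gamma_i}\ge|\gamma|^2/d$,
$$
\|(I-\Pi_{\vartheta n})\varphi\|\le\frac{d}{\vartheta^2n^2}\Big\|\sum_i\mathcal L_i\varphi\Big\| .
$$
For $\varphi\in D(N)$ we have $\sum_{i,j}\|\partial_i\partial_j\varphi\|^2=\|\Delta\varphi\|^2$. Integration by parts then gives
$$
\Big\|\sum_i\mathcal L_i\varphi\Big\|^2=\sum_{i,j}\int a(x_i)a(x_j)(\partial_i\partial_j\varphi)^2+2\sum_i\int a(x_i)(\partial_i\varphi)^2\le\|(1-\Delta)\varphi\|^2 .
$$
The rate $n^{-s}$ follows by interpolation.

To obtain the constant, let $\|N\varphi\|\le1$. Write $\varphi=\varphi^1+\varphi^2$, where $\varphi^1$ consists of a fixed number of the lowest cosine modes. This number can be chosen, independently of $\varphi$, so that $\|(1-\Delta)\varphi^2\|\le(\vartheta\beta)^{-1}$. Applying $\sum_i\mathcal L_i$ twice gives $\|(I-\Pi_{\vartheta n})\varphi^1\|=O(n^{-4})$. The worst-case error is therefore at most $d/(\vartheta^3\beta n^2)+O(n^{-3})$, and $\vartheta$ can be taken arbitrarily close to $1$.

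*Lower bounds.* Now fix $\vartheta>1$ and an integer $k\ge2$. Put
$$
l=\lceil\vartheta n/d\rceil,\qquad \phi=a^kL_{l+2k}/\rho_1,\qquad \varphi_0=\prod_i\phi(x_i)\in D(N).
$$
The function $\rho_1\phi$ is orthogonal to $\mathcal P_{l-1}$. Taylor's formula for $e^{\kappa xz}$ therefore gives
$$
\|K\varphi_0\|\lesssim(\kappa^l/l!)^d=\varepsilon^{\vartheta+o(1)}. \tag{4.12}
$$
Legendre's equation and the identity $\|a^{1/2}L_j'\|^2=\lambda_j$ give
$$
\phi''=-\lambda_{l+2k}\,a^{k-1}L_{l+2k}/\rho_1+O_{L^2}(l).
$$
The measures $L_j^2\,dx$ converge weakly to $dx/(\pi\sqrt a)$, by Laplace's asymptotic formula [8]. Hence $\|\phi\|\asymp1$ and $\|\phi''\|/(l^2\|\phi\|)\to C_k$, where
$$
C_k^2=\frac{\int a^{2k-5/2}\rho_1^{-2}}{\int a^{2k-1/2}\rho_1^{-2}}\longrightarrow1\quad\text{as }k\to\infty .
$$
So $\varphi_*=\varphi_0/\|N\varphi_0\|$ satisfies
$$
\|K\varphi_*\|\le\varepsilon/n,\qquad \|\varphi_*\|\ge\frac{d\,(1-o(1))}{\beta C_k\vartheta^2n^2}.
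$$

For the state $\pm\varphi_*$, let $\xi\in\{-1,1\}$ have mean $\pm1/n$, and put $\eta(t)=(n\xi\mp1)c(t)K\varphi_*$. This noise is admissible, and $y(t)=n\xi c(t)K\varphi_*$ for both states. Each of the two values of $y$ has probability at least $(1-1/n)/2$ under either state. By the parallelogram law, every estimate has mean squared error at least $(1-1/n)\|\varphi_*\|^2$ at one of the two states.

Letting $\varepsilon\to0$, and then $k\to\infty$ and $\vartheta\to1$, proves the asymptotic formula. The same argument with $\varphi_*=\varphi_0/\|N^{s/2}\varphi_0\|$ gives the lower bound $n^{-s}$, because $\|N^{s/2}\varphi_0\|\lesssim n^s$. ∎

*Remark.* The estimate $\tilde\varphi$ is linear, so the same asymptotic formula holds for the affine minimax error of [10]. By (4.2) and (4.3), $\hat\varphi$ also has order $n^{-2}$ on the set $\|N\varphi\|\le1$.

### 4.4. The second threshold

By Theorems 4.5 and 4.6, $\hat\varphi$ misses the optimal order for every $s<3/2$ and every $d$. In one dimension this bound is exact.

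**Proposition 4.7.** *Let $d=1$ and $0\le s\le2$, $s\ne3/2$. Then*
$$
\sup_{\|N^{s/2}\varphi\|\le1}\operatorname{err}(\hat\varphi,\varphi)\asymp\max(n^{3/2-2s},\,n^{-s}).
$$

*Proof.* Only the upper bound for $s>1$ remains. Put $\theta=2-s$ and $\Theta_k=\max(k^\theta,k^{2\theta-1/2})$. Let $u=Sv$ with $\|v\|=1$. By duality we need $\|Nu\|_\theta\lesssim n^{-2}\Theta_n$. Since $\|Nu+\beta f''/\rho\|_1\lesssim\|u\|_2\lesssim n^{-2}$, it suffices to prove this bound for $f''$.

*Legendre polynomials.* We have $|L_k|\lesssim a^{-1/4}$ and $|L_k'|\lesssim ka^{-3/4}$ by [8, Theorem 7.32.2]. Split $L_k$ smoothly into pieces at dyadic distances $t\in[k^{-2},1]$ from the endpoints. For the pieces containing the endpoints use $\|L_k'\|\lesssim k^{3/2}$. Each piece has $L^2$ norm $O(t^{1/4})$ and $H^1$ norm $O(kt^{-1/4})$. Interpolating and summing, with $\theta\ne1/2$, gives
$$
\|L_k\|_\theta\lesssim\Theta_k. \tag{4.13}
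$$

*Low degrees.* Let $l=\nu-40$. Use (4.1) and (4.11) for $j\le\nu-10$, and Lemma 2.1(a) for $j>\nu-10$. This gives $\|\Pi_lf\|\lesssim n^{-10}$. With $k=\lfloor l/4\rfloor$ and $x=\cos t$, put
$$
Q_0(x)=\tfrac1{16}(1-x)^2(1+x)^3\Big(\frac{\sin(kt/2)}{k\sin(t/2)}\Big)^6 .
$$
Then $Q_0\in\mathcal P_l$ and $\|Q_0\|\lesssim n^{-5}$. Three integrations by parts give $f(1)=(f''',Q_0)+(f,Q_0''')$. By Proposition 4.3 and symmetry, $|f(\pm1)|\lesssim n^{-11/2}$. Also $f'(\pm1)=\mp\kappa f(\pm1)$.

For $P\in\mathcal P_l$ we have $(f'',P)=[f'P-fP']_{-1}^1+(f,P'')$. So (2.2) gives
$$
\|\Pi_lf''\|\lesssim n^{-5/2},\qquad \|\Pi_lf''\|_\theta\lesssim n^{-2}\Theta_n .
$$

*High degrees.* For $\phi\in H^1$ and $j\asymp n$ put $\mathcal T_j\phi=\int_{-1}^x(I-\Pi_j)\phi'$. Since $\int_{-1}^xP_k=(P_{k+1}-P_{k-1})/(2k+1)$ for $k\ge1$,
$$
\phi-\mathcal T_j\phi\in\mathcal P_{j+1},\qquad \|\mathcal T_j\phi\|\lesssim n^{-1}\|(I-\Pi_j)\phi'\| .
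$$
The equation $N^2u=v-\rho g$ and Proposition 4.3 give $(u/\rho)^{(4)}=-\beta^{-2}g+O_{L^2}(1)$. As in Step 3 of Proposition 4.4, $\|(I-\Pi_{m-4})g\|\lesssim1$. So $(u/\rho)''$ differs from an element of $\mathcal P_m$ by a function $\phi$ with $\|\phi\|_2\lesssim1$.

Replace $\phi$ by $\mathcal T_{m-1}\phi$ and use $\|(I-\Pi_{m-1})\phi'\|\lesssim1/n$. Since $f=\rho^2(u/\rho)$, we obtain
$$
f''=\rho^2P+h,\qquad P\in\mathcal P_m,\quad \|P\|\lesssim n^{-2},\quad \|h\|_1\lesssim n^{-1}.
$$
As $\rho^2$ is entire, $|(\rho^2P,L_k)|\lesssim n^{-2}2^{-(k-m)_+}$. By (4.13), $\|(I-\Pi_l)(\rho^2P)\|_\theta\lesssim n^{-2}\Theta_n$. Finally,
$$
(I-\Pi_l)h=\mathcal T_{l+1}h+O(n^{-2})L_{l+1}+O(n^{-2})L_{l+2},
$$
and $\|\mathcal T_{l+1}h\|_\theta\lesssim n^{\theta-2}$ by interpolation. Another use of (4.13) completes the proof. ∎

## 5. Application: the Gaussian kernel on the unit square

The example of [10] uses $\Omega=(0,1)^2$ and the kernel $e^{-|x-z|^2/200}$. Assume $\beta>0$. The map $x\mapsto2x-1$ gives our setting with $\kappa=1/400$ and with $4\beta$ in place of $\beta$. It changes $\varepsilon$ only by a constant factor. We obtain the following.

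- The minimax error for the whole state is asymptotic to $1/(2\beta n^2)$.
- The estimate $\hat\varphi$ is designed for zero boundary flux. Nevertheless it recovers, at rate $O(n^{-1/2})$, every weak solution with an $L^2$ input and an arbitrary flux in $H^{-1/2}(\partial\Omega)$, since such solutions lie in $H^1$.
- States produced by point sources are also recovered, since in two dimensions they lie in $H^s$ for all $s<1$.
- For the continuous state $(1-x_1)^{1/5}$ and exact data, $\|\hat\varphi\|$ grows like $n^{1/10}$.

These statements are asymptotic, and $n\approx4$ at the noise level used in [10]. They do not conflict with the gain from preconditioning reported there for one smooth state.

## 6. Conclusion

For a Gaussian kernel on a cube, minimax pseudoinversion with the Neumann preconditioner converges on $H^s$ exactly when $s\ge3/4$, in every dimension. The preconditioner brings no asymptotic worst-case gain on the model class. Ordinary Tikhonov regularisation attains the exact minimax constant and converges on all of $L^2$.

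The optimal order is lost below $s=3/2$, and for $d=1$ it is retained for $3/2<s\le2$. For $d\ge2$ and $1<s<2$ we have proved the lower bound $\max(n^{3/2-2s},n^{-s})$, but the matching upper bound remains open.
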